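# Exact Limits of Dimension-Free Accuracy for the Sum of Monotone Operators with Nonspreading Multivalued Mappings

Claude

*Autonomous unpublished manuscript*

We consider the problem of finding a zero of the sum of a maximal monotone operator and an inverse strongly monotone operator which is also a fixed point of a compact-valued $k$-nonspreading mapping $T$ in a Hilbert space. The usual endpoint condition $Tp=\{p\}$ is weakened: for one solution $p$, at a given maximal distance from the initial point, $Tp$ lies within distance $\delta$ of $p$. We determine the least constant $c$ for which the residual $d(x,Tx)\le c\delta+\varepsilon$ can be reached at an approximate zero with a number of evaluations independent of the dimension. It equals $(1+\sqrt{k/(1-k)})/\sqrt2$ for $k<1/2$, it jumps to $2$ at $k=1/2$, and no constant works for $k>1/2$. Below these thresholds, every deterministic or randomized algorithm needs, in the worst case, exponentially many evaluations in the dimension.

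## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Many problems of optimization take the form

$$0\in Ax+Bx, \tag{1}$$

where $A$ is maximal monotone with $D(A)\subseteq C$ and $B:C\to H$ is $\alpha$-inverse strongly monotone. The proximal point algorithm of Martinet [1] and Rockafellar [2] and the splitting methods of Lions and Mercier [3] lead to the forward-backward operator

$$S=(I+rA)^{-1}(I-rB),\qquad 0<r<2\alpha. \tag{2}$$

It is a nonexpansive self-mapping of $C$ whose fixed points are the solutions of (1).

In 2008, Kohsaka and Takahashi [4] introduced nonspreading mappings. In 2016, Suantai et al. [5] studied a multivalued version. A mapping $T$ from $C$ into the family $K(C)$ of its nonempty compact subsets is *$k$-nonspreading* if

$$\mathscr H(Tx,Ty)^2\le k\left(d(y,Tx)^2+d(x,Ty)^2\right),\quad \forall x,y\in C, \tag{3}$$

where $\mathscr H$ is the Hausdorff metric.

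In 2018, Kaewyong et al. [6] applied the shrinking projection method of Takahashi et al. [7] to $\Theta=\mathrm{Fix}(T)\cap(A+B)^{-1}(0)$ with $k=1/2$. For a constant step size and $D_0=C$, their scheme is

$$\begin{aligned}&y_n\in a_nx_n+(1-a_n)TSx_n,\\&D_{n+1}=\{x\in D_n:\|y_n-x\|\le\|x_n-x\|\},\qquad x_{n+1}=P_{D_{n+1}}x_0.\end{aligned} \tag{4}$$

Their proof of strong convergence to a point of $\Theta$ uses *Condition (I)*, that is, $Tp=\{p\}$ for all $p\in\mathrm{Fix}(T)$. The condition is not listed in [6, Theorem 3], but it cannot be dropped (Example 1 below). Other work avoids it by making assumptions on the nearest point mapping $x\mapsto P_{Tx}x$ instead; see [8].

Motivated by [5, 6], we ask how much accuracy *any* algorithm must lose when Condition (I) fails by an amount $\delta$. We measure the failure by $\mathscr H(\{p\},Tp)$, as in the study of approximate endpoints [9], and we find the exact answer for every $k>0$ (Theorem 7). At $k=1/2$, a modification of (4) reaches the residual $2\delta+\varepsilon$ in $O(\varepsilon^{-2})$ steps. The factor $2$ cannot be lowered at a cost independent of the dimension, even when the solutions of (1) form a known linear subspace.

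Rates and lower bounds are known for Haugazeau's algorithm [10] and for single-valued nonexpansive mappings [11]. The complexity of set-valued contractions is studied in [12], and exponential lower bounds for Lipschitz mappings go back to [13]. We know of no earlier threshold of the present kind. Hiding a vertex outside a ball is a standard device in lower bounds for the diameter of a convex body [14], and enlarged cuts appear in [15]. The main new ingredient is the family of mappings constructed in Theorem 10.

## 2. Preliminaries

We write $P_D$ for the metric projection onto a closed convex set $D$. For $0<k\le1/2$, put $q=\sqrt{k/(1-k)}\le1$. If $Sp=p$, the parallelogram law gives

$$\left\|\tfrac12(v+Sv)-p\right\|^2\le\|v-p\|^2-\tfrac14\|v-Sv\|^2,\quad\forall v\in C. \tag{5}$$

**Definition 1.** For $\delta\ge0$ and $R>0$, the class $\mathcal P(k,\delta,R)$ consists of the problems above, with an initial point $x_0\in C$, for which some $p\in\Theta$ satisfies

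$$\|x_0-p\|\le R,\qquad \mathscr H(\{p\},Tp)\le\delta. \tag{6}$$

We consider two kinds of output. A *$(\tau,\varepsilon)$-point* is an $x\in C$ with

$$\|x-Sx\|\le\varepsilon,\qquad d(x,Tx)\le\tau+\varepsilon.$$

A *$(\tau,\varepsilon)$-pair* consists of $x,y\in C$ with

$$\|x-Sx\|\le\varepsilon,\qquad d(y,Ty)\le\varepsilon,\qquad\|x-y\|\le\tau+\varepsilon.$$

An algorithm knows $H,C,x_0$ and the numerical parameters. One *evaluation*, at a point $x$ of its choice, returns $Sx$ and the whole set $Tx$. All other computation is free.

A constant $c\ge0$ is *attainable* for points (for pairs) if, for all $\delta\ge0$ and $R,\varepsilon>0$, some algorithm finds a $(c\delta,\varepsilon)$-point (pair) for every problem in $\mathcal P(k,\delta,R)$, with a number of evaluations bounded in terms of $k,c,\delta,R,\varepsilon$ only.

In all our lower bounds, $C=H$, $x_0=0$, $B=0$, and $A$ is the normal cone operator of a closed convex set $Z$. Then $S=P_Z$ for every step size, so separate access to $B$ and to the resolvents of $A$ would not help.

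**Lemma 2.** *Let $k\le1/2$, $p\in K:=Tp$, and $\mathscr H(\{p\},K)\le\delta$. For all $x\in C$ and $z\in Tx$,*

$$d(z,K)\le\mathscr H(Tx,K)\le q\,d(x,K),\qquad d(x,Tx)\le(1+q)\,d(x,K), \tag{7}$$

$$\|z-p\|^2\le\|x-p\|^2+2\delta\|x-z\|. \tag{8}$$

*Proof.* Take $y=p$ in (3) and use $d(p,Tx)\le\mathscr H(Tx,K)$. This gives the first part of (7), and the triangle inequality gives the second.

Let $p'\in K$ be nearest to $z$. By (7), $\|z-p'\|\le\|x-p'\|$. The function $v\mapsto\|z-v\|^2-\|x-v\|^2$ is affine with gradient $2(x-z)$ and is nonpositive at $p'$. Since $\|p-p'\|\le\delta$, (8) follows. □

The recursion in the next proof is the one used by Suzuki [16] for single-valued mappings.

**Lemma 3.** *In the setting of Lemma 2, let $v_0\in C$ and $v_{i+1}\in Tv_i$. Then*

$$d(v_n,Tv_n)\le2\left(d(v_0,K)+\delta\right)n^{-1/4},\quad\forall n\ge1.$$

*Proof.* Put $K_0=\{v_0\}$, $K_{i+1}=Tv_i$, and $F(i,j)=\mathscr H(K_i,K_j)^2$. By (7), every $K_i$ lies in the ball of radius $M=d(v_0,K)+\delta$ about $p$, so $F\le4M^2$. Since $v_i\in K_i$, (3) gives

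$$2F(i,j)\le F(i-1,j)+F(i,j-1),\quad\forall i,j\ge1.$$

Start at $(n,n+1)$ and repeatedly lower one coordinate, chosen by a fair coin. Stop on the diagonal, where $F=0$, or after $n$ steps. The expectation of $F$ does not decrease. The difference of the coordinates is a simple random walk started at $1$. By the reflection principle, it avoids $0$ for $n$ steps with probability $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. Hence $d(v_n,Tv_n)^2\le F(n,n+1)\le4M^2n^{-1/2}$. □

**Lemma 4** (Kirszbraun–Valentine; see [17])**.** *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 5.** *Let $0<\rho\le1/3$ and let $V$ be a Hilbert space containing $\mathbb R^m$. There is a set $W\subset\mathbb R^m$ of $\lfloor e^{\rho^4m/16}\rfloor$ unit vectors with $|\langle a,b\rangle|\le\rho^2/2$ for distinct $a,b\in W$. For $u\in V$ and $w\in W$, put*

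$$\Omega=\{v\in V:\|v\|\le\rho\},\quad\Omega_w=\mathrm{co}(\Omega\cup\{w\}),\quad W(u)=\{a\in W:\langle u,a\rangle>\rho\|u\|\}.$$

*Then the following hold:*

(a) *$|W(u)|\le2/\rho^2$.*

(b) *If $w\notin W(u)$, then $\langle u,v\rangle\le\rho\|u\|$ for all $v\in\Omega_w$, and $P_{\Omega_w}u=P_\Omega u$.*

(c) *If $v\in\Omega_w$ and $a\in W$, then $-\rho\le\langle a,v\rangle\le1$. If also $a\ne w$, then $|\langle a,v\rangle|\le\rho$.*

*Proof.* Choose the vectors independently and uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2e^{-\rho^4m/8}$. A union bound shows that $W$ exists.

If $j=|W(u)|$, then $j^2\rho^2\le\|\sum_{a\in W(u)}a\|^2\le j+j^2\rho^2/2$, which proves (a). The inequalities in (b) and (c) hold on $\Omega\cup\{w\}$, and therefore on its convex hull, which is closed. If $\|u\|>\rho$, the inequality in (b) gives $\langle u-P_\Omega u,v-P_\Omega u\rangle\le0$ on $\Omega_w$, so the projections agree. If $\|u\|\le\rho$, both equal $u$. □

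**Lemma 6.** *Let $(S_w,T_w)$, $w\in W$, be problems on $C=H$ with the same initial point and parameters. Let $S_0,T_0$ be any mappings which have no $(\tau,\varepsilon)$-point. Suppose that, for each $x\in H$, we have $(S_wx,T_wx)=(S_0x,T_0x)$ for all but at most $\nu$ indices $w$. Then a randomized algorithm which finds a $(\tau,\varepsilon)$-point of each problem with probability at least $1/2$ needs at least $|W|/(2\nu)-2$ evaluations in the worst case. The same holds for pairs.*

*Proof.* Suppose that the algorithm makes at most $N$ evaluations. Fix its random choices and run it with the answers of $S_0,T_0$. For all but $(N+2)\nu$ indices $w$, the mappings $S_w,T_w$ agree with $S_0,T_0$ at every query and output point. For these $w$, the run is the same and the output is wrong. Averaging over $w$ and over the random choices gives $1/2\le(N+2)\nu/|W|$. □

## 3. Main Results

**Theorem 7.** *The least attainable constants are as follows, and deterministic algorithms attain them.*

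| | $0<k<1/2$ | $k=1/2$ | $k>1/2$ |
|---|---|---|---|
| points | $(1+q)/\sqrt2$ | $2$ | none |
| pairs | $1/\sqrt2$ | $1$ | none |

*Moreover, let $c\ge0$ be smaller than the relevant entry, or arbitrary if $k>1/2$. Then there are $\delta\ge0$ and $R,\rho>0$, depending only on $k$ and $c$, with the following property. If $\dim H\ge2m+1$, every randomized algorithm which finds a $(c\delta,\rho)$-point (pair) with probability at least $1/2$ for all problems of $\mathcal P(k,\delta,R)$ in $H$ needs at least*

$$\frac{\rho^2}{10}\left\lfloor e^{\rho^4m/16}\right\rfloor-2 \tag{9}$$

*evaluations in the worst case. In particular, no finite bound exists if $\dim H=\infty$.*

Theorems 8 and 9 prove attainability. Theorems 10 and 11 prove (9).

**Theorem 8.** *For a problem in $\mathcal P(1/2,\delta,R)$, put $D_0=C$ and define*

$$\begin{aligned}&u_n=Sx_n,\qquad z_n\in Tu_n\ \text{arbitrary},\\&D_{n+1}=\big\{x\in D_n:\ \|u_n-x\|\le\|x_n-x\|,\\&\hspace{7.2em}\|z_n-x\|^2\le\|u_n-x\|^2+2\delta\|u_n-z_n\|\big\},\\&x_{n+1}=P_{D_{n+1}}x_0.\end{aligned} \tag{10}$$

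*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to a point $x^*\in(A+B)^{-1}(0)$, and $\limsup_n\|u_n-z_n\|\le2\delta$. For every $\varepsilon>0$, one of the first $\lceil4R^2/\varepsilon^2\rceil$ points $u_n$ is a $(2\delta,\varepsilon)$-point. If $\delta=0$, then $x^*\in\Theta$.*

*Proof.* Let $p$ satisfy (6). Each constraint in (10) is equivalent to an affine inequality in $x$. Both hold at $p$, by the nonexpansiveness of $S$ and by (8). Thus $D_n$ is closed and convex, $p\in D_n$, and $\|x_n-x_0\|\le R$. For $j\ge n$, the projection inequality gives

$$\|x_j-x_n\|^2\le\|x_j-x_0\|^2-\|x_n-x_0\|^2.$$

Hence $x_n$ converges to some $x^*$, and $s_n=\|x_{n+1}-x_n\|$ satisfies $\sum s_n^2\le R^2$.

At $x_{n+1}$, the first constraint gives $\|u_n-x_{n+1}\|\le s_n$. The second then gives $\|u_n-z_n\|^2\le2(\delta+s_n)\|u_n-z_n\|$. Therefore

$$\|u_n-Su_n\|\le\|x_n-u_n\|\le2s_n,\qquad\|u_n-z_n\|\le2\delta+2s_n.$$

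Since $s_n\to0$ and $\min_{n<N}s_n\le R/\sqrt N$, all assertions except the last follow.

If $\delta=0$, then $z_n\to x^*$. By (3), $2d(z_n,Tx^*)^2\le\|x^*-z_n\|^2+d(u_n,Tx^*)^2$. In the limit, $d(x^*,Tx^*)=0$. □

**Theorem 9.** *Consider a problem in $\mathcal P(k,\delta,R)$ and let $\varepsilon>0$.*

(a) *If $k=1/2$, a $(\delta,\varepsilon)$-pair can be found with $O(1+(R+\delta)^6/\varepsilon^6)$ evaluations.*

(b) *If $k<1/2$, a $((1+q)\delta/\sqrt2,\varepsilon)$-point and a $(\delta/\sqrt2,\varepsilon)$-pair can be found with $O_k(1+R^2/\varepsilon^2)$ evaluations.*

*Proof.* Let $p$ satisfy (6) and put $K=Tp$.

(a) Let $\widehat Sv$ be the result of repeating $v\leftarrow(v+Sv)/2$ until $\|v-Sv\|\le\varepsilon$. Let $\widehat Tv$ be the result of repeatedly replacing $v$ by a point of $Tv$ until $d(v,Tv)\le\varepsilon$. By (5), (7), and Lemma 3, both procedures stop, $\widehat S$ does not increase the distance to $p$, and $\widehat T$ does not increase the distance to $K$.

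Begin with $(x,y)=(\widehat Sx_0,\widehat Tx_0)$. While $\|x-y\|>\delta+\varepsilon$, put $e=(y-x)/\|y-x\|$ and replace $(x,y)$ by

$$\left(\widehat S(x+\tfrac\varepsilon2e),\ \widehat T(y-\tfrac\varepsilon2e)\right).$$

Both arguments lie in $[x,y]\subset C$. Let $p'\in K$ be nearest to $y$. Already before $\widehat S$ and $\widehat T$ are applied, the quantity $\Phi=\|x-p\|^2+d(y,K)^2$ changes by at most

$$\varepsilon\langle e,x-p\rangle-\varepsilon\langle e,y-p'\rangle+\frac{\varepsilon^2}2\le\varepsilon(\delta-\|x-y\|)+\frac{\varepsilon^2}2<-\frac{\varepsilon^2}2.$$

Initially $\Phi\le2R^2$, so there are at most $4R^2/\varepsilon^2$ rounds. By (5) and Lemma 3, each call of $\widehat S$ or $\widehat T$ costs $O(1+(R+\delta)^4/\varepsilon^4)$ evaluations. The final pair is a $(\delta,\varepsilon)$-pair.

(b) Put $\eta=\varepsilon/8$, $v_0=x_0$, and $v_{n+1}\in Tv_n$. Take the first $n$ with $q^{n+1}R\le\eta$ and put $K'=Tv_n$. By (7), $\mathscr H(K',K)\le\eta$. The compact set

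$$E=\{y\in K':\mathscr H(\{y\},K')\le\delta+2\eta\}$$

has diameter at most $\delta+2\eta$ and contains every point of $K'$ nearest to $p$. Hence the closed convex set $G=\{x\in C:d(x,\mathrm{co}\,E)\le\eta\}$ contains $p$.

For a convex combination $\bar y=\sum\mu_iy_i$ of points of $E$, the identity behind Jung's theorem gives

$$d(\bar y,E)^2\le\sum_i\mu_i\|y_i-\bar y\|^2=\frac12\sum_{i,j}\mu_i\mu_j\|y_i-y_j\|^2\le\frac{(\delta+2\eta)^2}2.$$

Thus $d(x,E)\le\delta/\sqrt2+3\eta$ for all $x\in G$.

Starting from $P_Gx_0$, repeat $v\leftarrow P_G((v+Sv)/2)$. By (5), at most $1+4R^2/\varepsilon^2$ evaluations produce $x\in G$ with $\|x-Sx\|\le\varepsilon$. Let $y\in E$ be nearest to $x$. Then $\|x-y\|\le\delta/\sqrt2+3\eta$, and (7) gives

$$d(x,Tx)\le(1+q)(\delta/\sqrt2+4\eta),\qquad d(y,Ty)\le2\eta.$$

This proves both assertions. □

We turn to the main construction. Exponentially many congruent copies of a convex set with a long hidden spike are placed at height about $1$ above the subspace of zeros. Each copy is slightly tilted in its own direction. Only the copy whose tilt matches the spike reaches the subspace.

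**Theorem 10.** *Let $k=1/2$. The lower bound (9) holds for points when $c<2$ and for pairs when $c<1$, even if $(A+B)^{-1}(0)$ is a linear subspace known to the algorithm and $T$ is finite-valued. For pairs, it holds even if every value of $T$ has diameter at most $\delta$.*

*Proof.* Fix $\gamma\in[0,1/2)$, $\ell\in[0,1)$, and $\beta$ such that

$$\gamma\ell=0,\qquad\frac{1+\ell^2}2<\beta<1-\gamma. \tag{11}$$

They will be chosen in Step IV. The constants in $O(\cdot)$ below are absolute, and $\rho$ is taken small in terms of $\gamma,\ell,\beta,c$ only.

Write $H=V\oplus Y$ with $Y=\mathbb R^{m+1}$ and $V\supseteq\mathbb R^m$, and take $W,\Omega,\Omega_w$ from Lemma 5. For $a\in W$, define the unit vector $f_a=(\sqrt{1-\gamma}\,a,\sqrt\gamma)\in Y$. For $a\ne b$ and small $\rho$,

$$\langle f_a,f_b\rangle=\gamma+O(\rho),\qquad\langle f_a,f_b\rangle\le\tfrac12. \tag{12}$$

In both $V\oplus Y$ and $V\oplus\mathbb R$, we use the scaled coordinates $[v,\zeta]=(v/\rho,\zeta)$. Put $\kappa=\sqrt{1-\rho^2}$ and define $U_a:V\oplus\mathbb R\to H$ by

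$$U_a[v,h]=\left[v+\rho^2\Big(\beta+h-\frac{\langle a,v\rangle}{1+\kappa}\Big)a,\ \ \big(1-\langle a,v\rangle+\kappa h\big)f_a\right]. \tag{13}$$

This mapping preserves the component in $V$ orthogonal to $a$. With $X=\langle a,v\rangle/\rho$, it sends the remaining coordinates $(X,h)$ to

$$(\kappa X+\rho h+\rho\beta,\ -\rho X+\kappa h+1) \tag{14}$$

in the orthonormal basis $a,f_a$. Hence $U_a$ is an affine isometry onto $V\oplus\mathbb Rf_a$. Finally, put

$$Q=\{[v,h]:v\in\Omega,\ 0\le h\le\ell\},\qquad Q_w=\{[v,h]:v\in\Omega_w,\ 0\le h\le\ell\},$$

and $L(\xi)=\{U_a\xi:a\in W\}$. The proof has four steps.

*Step I. For all $a,b,w\in W$ and $\xi,\xi'\in Q_w$,*

$$\|U_a\xi-U_b\xi'\|\ge\|\xi-\xi'\|. \tag{15}$$

For $a=b$ there is equality. If $a\ne b$, we may assume by symmetry that $b\ne w$. Let $\xi=[v,h]$, $\xi'=[v',h']$, $t=\langle a,v\rangle$, and $t'=\langle a,v'\rangle$. By Lemma 5(c), $t,t'\in[-\rho,1]$, while $\langle b,v\rangle$ and $\langle b,v'\rangle$ are $O(\rho)$. From (12) and (13),

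$$\begin{aligned}\|U_a\xi-U_b\xi'\|^2-\|\xi-\xi'\|^2={}&(2\beta+2h-t)(t-t')+(1+h-t)^2+(1+h')^2\\&-2\gamma(1+h-t)(1+h')-(h-h')^2+O(\rho).\end{aligned}$$

The main term decreases in $t'$, since $2\beta>1$. It increases in $h'$, with slope $2(1+h)-2\gamma(1+h-t)>0$. Since $\gamma h=0$, its value at $t'=1$, $h'=0$ is

$$(2\beta+2\gamma-1)t+2(1-\beta-\gamma).$$

The difference of squares is therefore at least $2(1-\beta-\gamma)-O(\rho)$, which is positive by (11).

*Step II. Construction of nonspreading mappings.*

Call $\xi_0\in V\oplus\mathbb R$ a *$w$-label* of $x\in H$ if

$$\|\xi_0-\xi\|\le\|x-U_b\xi\|,\quad\forall b\in W,\ \xi\in Q_w. \tag{16}$$

By (15), the mapping $U_b\xi\mapsto\xi$ is well defined and nonexpansive on $F_w=\bigcup_bU_bQ_w$. Extend it by Lemma 4 and compose with $P_{Q_w}$. This shows that every $x$ has a $w$-label in $Q_w$.

Let $\pi x\in Q_w$ be *any* choice of $w$-labels, and put $Tx=L(\pi x)$. Since the $U_a$ are isometries, (16) with $\xi=\pi y$ gives

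$$\mathscr H(Tx,Ty)\le\|\pi x-\pi y\|\le d(x,Ty).$$

The same holds with $x$ and $y$ exchanged, so $T$ is $1/2$-nonspreading. Moreover, (16) forces $\pi(U_b\xi)=\xi$ for $\xi\in Q_w$. Hence $\mathrm{Fix}(T)=F_w$.

*Step III. Each $x=[u,\zeta]\in H$ has a point $\pi_0x\in Q$ which is a $w$-label of $x$ for all but at most $5/\rho^2$ indices $w$. If $\|\zeta\|<1/2$, the last coordinate of $\pi_0x$ is $\ell(1-\|\zeta\|)$.*

First discard the indices in $W(u)$. For any other $w$, Lemma 5 and (13) show that every $[v^*,\zeta^*]\in F_w$ satisfies

$$\langle u,v^*\rangle\le(\rho+3\rho^2)\|u\|\le2\rho\|u\|,\qquad\|\zeta^*\|\le3.$$

Consequently, projecting $u$ and $\zeta$ onto the balls of radii $2\rho$ and $3$ about the origin does not increase the distance from $x$ to any point of $F_w$. A $w$-label of the new point is then a $w$-label of $x$. So we may assume that $\|u\|\le2\rho$ and $\|\zeta\|\le3$.

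For $b\in W$ and $\xi=[v,h]\in Q_w$, put $s_b=\langle\zeta,f_b\rangle$ and $t=\langle b,v\rangle\in[-\rho,1]$. By (13),

$$\begin{aligned}\|x-U_b\xi\|^2&=\rho^{-2}\|u-v\|^2+(2\beta+2h-t)t+\|\zeta-(1+h-t)f_b\|^2+O(\rho)\\&=\rho^{-2}\|u-v\|^2+2t(\beta-1+s_b)+\|\zeta-(1+h)f_b\|^2+O(\rho).\end{aligned} \tag{17}$$

Choose $a\in W$ with $s_a$ maximal. We construct a point $\xi_1$ which is a $w$-label for every $w\ne a$.

*Case 1: $s_a<1/2$.* Put $h_1=\ell\max\{0,1-\|\zeta\|\}$ and $\xi_1=[u,h_1]$. By (17),

$$\begin{aligned}\|x-U_b\xi\|^2-\|\xi_1-\xi\|^2={}&2t(\beta-1+s_b)+\|\zeta-f_b\|^2-h_1^2\\&+2h(1-s_b+h_1)+O(\rho).\end{aligned}$$

The term containing $h$ is nonnegative. The rest of the main term is affine in $t$ with bounded slope, so it suffices to bound it away from zero at $t=0$ and $t=1$.

We have $h_1\le\ell\|\zeta-f_b\|$ and $\|\zeta-f_b\|\ge1-s_b>1/2$. Thus the value at $t=0$ is at least $(1-\ell^2)/4$. The value at $t=1$ is

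$$2\beta-1+\|\zeta\|^2-h_1^2\ge2\beta-1-\ell^2>0.$$

Hence (16) holds for small $\rho$.

*Case 2: $s_a\ge1/2$.* Put $\xi_1=U_a^{-1}[u,s_af_a]$. Then $U_a\xi_1$ is the orthogonal projection of $x$ onto the range of $U_a$, so (16) holds for $b=a$.

Let $b\ne a$ and $w\ne a$. Inverting (14) and using $\|u\|\le2\rho$, we find

$$\xi_1=[\,u+O(\rho^2)a,\ s_a-1+O(\rho)\,].$$

Since $\langle a,u-v\rangle=O(\rho)$, it follows that

$$\|\xi_1-\xi\|^2=\rho^{-2}\|u-v\|^2+(1+h-s_a)^2+O(\rho).$$

With $\omega=\|\zeta-s_af_a\|$, (17) now gives

$$\|x-U_b\xi\|^2-\|\xi_1-\xi\|^2=2t(\beta-1+s_b)+\omega^2+2(1+h)(s_a-s_b)+O(\rho).$$

As $s_a\ge s_b$, the main term is smallest at $h=0$. At $t=1$, it is at least $2(\beta-1+s_a)\ge2\beta-1>0$. At $t=0$, it is at least $\omega^2+2(s_a-s_b)$. By (12), $s_b\le s_a/2+\omega$, so one of $\omega$ and $s_a-s_b$ is at least $1/8$. The value at $t=0$ is therefore at least $1/64$. Again (16) holds for small $\rho$.

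In either case, write $\xi_1=[u_1,h_1]$ and put $\pi_0x=P_Q\xi_1$. If $w\notin W(u_1)$, Lemma 5(b) gives $P_Q\xi_1=P_{Q_w}\xi_1$, and this projection preserves (16). In total, we have discarded at most $4/\rho^2+1\le5/\rho^2$ indices. If $\|\zeta\|<1/2$, Case 1 applies and $P_Q$ does not change $h_1$. This completes Step III.

*Step IV. The hard problems.*

Let $S=P_V$, so that the solution set of (1) is $V$. Put $T_0x=L(\pi_0x)$. For $w\in W$, define $T_w$ by Step II, choosing the label $\pi_0x$ whenever it is a $w$-label of $x$. Then $T_w$ is $1/2$-nonspreading, and for each $x$ we have $T_wx=T_0x$ for all but at most $5/\rho^2$ indices $w$.

By (13),

$$p_w:=U_w[w,0]=[(1+O(\rho^2))w,\ 0]\in V\cap\mathrm{Fix}(T_w),$$

and $\|p_w\|\le R:=2/\rho$. For $a\ne w$, the vector $U_a[w,0]-p_w$ differs from $(0,f_a)$ by $O(\rho)$ in norm. Hence

$$\mathscr H(\{p_w\},T_wp_w)\le1+O(\rho). \tag{18}$$

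Suppose that $\ell=0$. For $\xi=[v,0]\in Q_w$, $a\ne b$, $b\ne w$, and $t=\langle a,v\rangle$, we have

$$\|U_a\xi-U_b\xi\|^2=(1-t)^2+1-2\gamma(1-t)+O(\rho).$$

By convexity in $t$, it follows that

$$\operatorname{diam}T_wx\le\sqrt{2-2\gamma}+O(\rho),\quad\forall x\in H,\qquad\text{if }\ell=0. \tag{19}$$

Now return to general $\ell$ and consider $T_0$. If $\pi_0y$ has last coordinate $h$, every point of $T_0y$ is at distance at least $1-\rho+\kappa h$ from $V$. For $x=[u,\zeta]$ with $\|x-Sx\|=\|\zeta\|\le\rho$, Step III therefore gives

$$d(x,T_0x)\ge1+\ell-O(\rho). \tag{20}$$

If in addition $d(y,T_0y)\le\rho$, then

$$\|x-y\|\ge1-3\rho. \tag{21}$$

For points and $c<2$, choose $\gamma=0$ and $\ell<1$ with $1+\ell>c$, and let $\delta$ be the bound in (18). For pairs and $c<1$, choose $\ell=0$ and $\gamma<1/2$ with $c\sqrt{2-2\gamma}<1$, and let $\delta$ be the bound in (19). In both cases, some $\beta$ satisfies (11), and every $(S,T_w)$ belongs to $\mathcal P(1/2,\delta,R)$.

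For small $\rho$, (20) and (21) show that $(S,T_0)$ has no $(c\delta,\rho)$-point or pair, respectively. Lemma 6 with $\nu=5/\rho^2$ gives (9). □

**Theorem 11.** *The lower bound (9) holds in the following cases:*

(a) *$k<1/2$, with $c<(1+q)/\sqrt2$ for points or $c<1/\sqrt2$ for pairs;*

(b) *$k>1/2$, for points and for pairs, even with $T$ single-valued and $\delta=0$.*

*Proof.* Here $T$ is known and the solution set of (1) is hidden. We take $R=1$.

(a) Let $H=V$, $S_w=P_{\Omega_w}$, $S_0=P_\Omega$, and

$$Tx=(1+q\,d(x,W))\,W.$$

Put $s=d(x,W)$ and $t=d(y,W)$. Every point of $Tx$ is at distance exactly $qs$ from $W$, so $d(y,Tx)\ge|t-qs|$. Since $k(1+q^2)=q^2$ and $2k\le q$,

$$k\left(d(y,Tx)^2+d(x,Ty)^2\right)\ge q^2(s^2+t^2)-4kqst\ge q^2(s-t)^2\ge\mathscr H(Tx,Ty)^2.$$

Thus $T$ is $k$-nonspreading, and $p=w$ satisfies (6) with $\delta=\sqrt{2+\rho^2}$.

If $\|x-S_0x\|\le\rho$, then $\|x\|\le2\rho$, and so $d(x,Tx)\ge(1+q)(1-2\rho)$. If also $d(y,Ty)\le\rho$, then $d(y,W)\le\rho/(1-q)$, and so $\|x-y\|\ge1-2\rho-\rho/(1-q)$. For small $\rho$, the relevant bound exceeds $c\delta+\rho$. Lemmas 5 and 6 give (9).

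(b) Let $H=V\oplus\mathbb R$ and $\theta=\sqrt{2k-1}$, and put

$$T(v,h)=\{(v,\theta(1-\|v\|))\}.$$

For $x=(v,h)$ and $y=(v',h')$, we have $\mathscr H(Tx,Ty)^2\le2k\|v-v'\|^2$. Both distances on the right of (3) are at least $\|v-v'\|$, so $T$ is $k$-nonspreading.

Let $S_w$ and $S_0$ be the projections onto $\Omega_w\times\{0\}$ and $\Omega\times\{0\}$. Then $p=(w,0)$ satisfies (6) with $\delta=0$. A $(0,\rho)$-point or pair of $(S_0,T)$ would give a $y$ with $\|y\|\le3\rho$ and $d(y,Ty)\le\rho$. This is impossible for small $\rho$, since $d(y,Ty)\ge\theta-(1+\theta)\|y\|$. Lemmas 5 and 6 give (9). □

This also completes the proof of Theorem 7.

## 4. Numerical Examples and Convergence Analysis

The iterates in the following two examples can be computed exactly.

*Example 1.* Let $C=[0,1]\subset\mathbb R$, let $A$ be the normal cone operator of $C$, and put $Bx=x$, $r=1/2$, and $Tx=\{0,1\}$. Then $Sx=x/2$, $\Theta=\{0\}$, and $\delta=1$. Start at $x_0=1$ and always select $1\in TSx_n$.

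For any weights $a_n$, scheme (4) gives $y_n=x_n=1$ for all $n$. Thus [6, Theorem 3] is false without Condition (I). In scheme (10), the first constraint is $x\le3x_n/4$ and the second holds on all of $C$. Hence $x_n=(3/4)^n\to0$.

*Example 2.* Let $C=H=\mathbb R^2$, $A=B=0$, and $T(s,t)=\{-|s|\}\times\{0,\delta\}$. For $x=(s,t)$ and $y=(s',t')$,

$$\mathscr H(Tx,Ty)=\big||s|-|s'|\big|\le\min\{d(x,Ty),d(y,Tx)\},$$

so $T$ is $1/2$-nonspreading. Start (10) at $(R,0)$ with $R>\delta$ and select nearest points. Then $x_n=(\delta,0)$ for all $n\ge1$, with residual exactly $2\delta$. This particular problem is easy to solve by other means. Theorem 10 shows that, on the whole class, no method with a dimension-free cost can guarantee a smaller multiple of $\delta$.

**Remark 12.** As $k$ increases to $1/2$, the two thresholds tend to $\sqrt2$ and $1/\sqrt2$. Both therefore jump by the factor $\sqrt2$ at $k=1/2$. For $k<1/2$, (7) lets an algorithm learn the set $Tp$ quickly. At $k=1/2$, this set can stay hidden.

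**Remark 13.** For $k\le1/2$, exponential growth in the dimension is the correct order below the thresholds. In $\mathbb R^n$, the set $\{x\in C:\|x-x_0\|\le R\}$ has an $\varepsilon/2$-net of at most $(1+4R/\varepsilon)^n$ points. By (7), a net point nearest to $p$ is a $(0,\varepsilon)$-point.

**Remark 14.** The mappings in Theorem 10 have exponentially many points in each value and are not claimed to be continuous. If *all* values of a $1/2$-nonspreading mapping are required to have diameter at most $\delta$, the threshold for pairs is still exactly $1$. For points under this stronger requirement, Theorem 8 together with (19) and (20) places the threshold in $[1,2]$, and we do not determine it.
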